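\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xo}{x_{\rm out}}

\begin{document}
\title{How Far the Lipschitz Constant in Tseng's Algorithm Can Be Reduced When Matrix-Vector Products Are Counted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $Ax+Bx=0$, where $A$ is a symmetric positive semi-definite matrix of norm at most $M$, available only through matrix-vector products, $B$ is $L$-Lipschitz continuous but possibly non-monotone, and $A+B$ is $\alpha$-strongly monotone. For $\alpha\le L\le M$ and $M\ge40\alpha$, we prove that the optimal dimension-free number of products for relative accuracy $\varepsilon\le1/16$ is of order $(\sqrt{ML}/\alpha)\ln(1/\varepsilon)$. An inexact Tseng algorithm attains it. The lower bound covers randomized algorithms with any dimension-independent number of free evaluations of $B$ and its Jacobian. If $M\ge L^2/\alpha$, it holds even for an explicit $B$ that is completely known to the algorithm. Hence the accelerated order $\sqrt{M/\alpha}$, available when $B$ is monotone or a gradient, is lost by a factor $\sqrt{L/\alpha}$.
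\end{abstract}

\section{Introduction}
A basic model in optimization is the monotone equation
\begin{equation}\label{main}
Ax+Bx=0,
\end{equation}
in which a main part $A$ with a large Lipschitz constant $M$ is perturbed by an operator $B$ with a small Lipschitz constant $L$. Suppose that $A+B$ is $\alpha$-strongly monotone. Applied to the whole sum, the extragradient method needs $O(M/\alpha)$ evaluations to halve the distance to the solution. Tseng's algorithm \cite{Tseng} treats the two parts separately:
\begin{equation}\label{tseng}
\begin{cases}
y_k=J_{\gamma A}(x_k-\gamma Bx_k),\\
x_{k+1}=y_k+\gamma(Bx_k-By_k),
\end{cases}
\end{equation}
where $J_{\gamma A}=(\Id+\gamma A)^{-1}$. Le, Tran, Pham and Vo \cite{LTPV} proved that (\ref{tseng}) converges when only the sum is monotone. Their linear rate halves the distance in $O(L/\alpha)$ iterations when $L\ge\alpha$, so $M$ is replaced by $L$. They illustrate this with symmetric matrices $A$ and a small nonlinear non-monotone $B$, and they point to big data as the main use.

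A large matrix, however, is often available only through products $v\mapsto Av$, and then the resolvent has to be paid for. If $B$ is monotone, $O(\sqrt{M/\alpha})$ products per halving are enough, by the sliding method of Lan and Ouyang \cite{LO} (see also \cite{CLO,LRY}). Kovalev et al.\ \cite{KBBGS} obtained the same order when $B$ is the gradient of a possibly nonconvex function. For a general monotone $A$ and a non-monotone $B$, their method uses $O(M/\alpha)$ evaluations of $A$. One may hope that $\sqrt{M/\alpha}$ products suffice for a symmetric matrix and every $B$, at least when $B$ is given by a formula.

In this paper we show that this is false and that the right order is $\sqrt{ML}/\alpha$, for $\alpha\le L\le M$ and $M\ge40\alpha$. Thus, in the worst case over all dimensions, the constant $M$ can be reduced to the geometric mean $\sqrt{ML}$ and no further. No dimension-independent number of evaluations of $B$ can make up for the missing products. When $M\ge L^2/\alpha$, even complete knowledge of $B$ does not help. The only unknown is then a symmetric matrix, and yet (\ref{main}) costs $\sqrt{L/\alpha}$ times more than a symmetric linear system of condition number $M/\alpha$.

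The closest result known to us is due to Podlipnova et al.\ \cite[Theorem 2.4]{PDD}. They prove that strongly convex-concave saddle problems with diagonal constants $M$ and cross constant $L$ require the order $\sqrt{ML}/\alpha$ of gradients, which matches \cite{WL} up to logarithms. As in our construction, distant coordinates of a chain interact while a query uncovers only one. Their bound counts the calls to an oracle which contains the unknown nonlinear coupling, and convex terms with their own oracle cost only $\sqrt{M/\alpha}$ in their setting. Here the nonlinear part is free, or even known, and the lower bound falls on the symmetric linear part alone.

Our starting point is Nesterov's tridiagonal example \cite{Nesterov}, whose solution spreads over $\sqrt{M/\alpha}$ coordinates. We add a non-monotone triangular term. It acts only towards the coordinates already found, but it offsets the damping and spreads the solution over $\sqrt{ML}/\alpha$ coordinates. To make $B$ independent of the hidden chain, we place each coordinate among many candidates and let $B$ act on the currently largest one. The chain is hidden with known tools: resisting oracles \cite{NY}, thresholds \cite{WS} and a Gaussian perturbation of the matrix \cite{SER}.

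Section \ref{sec2} describes the algorithms under consideration and proves a matrix inequality. The upper and lower bounds are in Section \ref{sec3}. Section \ref{sec4} gives examples showing which properties of $B$ cause the loss, and Section \ref{sec5} concludes.

\section{Notations and preliminaries}\label{sec2}
We work in $\R^d$ with the Euclidean inner product and norm, and matrices carry the operator norm. We write $e_j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $(\cdot)_+$ for the entrywise positive part, and $\Pi_t$ for the projection of $\R^n$ onto its first $t$ coordinates.

A mapping $F:\R^d\to\R^d$ is $\alpha$-strongly monotone if
$$
\ip{Fx-Fy}{x-y}\ge\alpha\|x-y\|^2\quad\forall\,x,y\in\R^d,
$$
and monotone if this holds with $\alpha=0$. If $F$ is continuous and $\alpha>0$, it has a unique zero $x^*$, and
\begin{equation}\label{eb}
\alpha\|x-x^*\|\le\|Fx\|\quad\forall\,x\in\R^d.
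\end{equation}
Let $F$ be Lipschitz continuous. By mollification, $F$ is $L$-Lipschitz continuous if $\|F'(x)\|\le L$ for almost every $x$. It is $\alpha$-strongly monotone if $\ip{F'(x)h}{h}\ge\alpha\|h\|^2$ for almost every $x$ and all $h$.

An \emph{algorithm} knows $d,\alpha,L,M$ and makes two kinds of queries.
\begin{itemize}
\item In a \emph{product}, it chooses $v$ and receives $Av$.
\item In a \emph{call}, it chooses $x$ and $\lambda\in[0,1/L)$. It receives $y=J_{\lambda B}x$, the value $By$, and the Jacobian $B'(y)$ if it exists. The choice $\lambda=0$ gives $y=x$.
\end{itemize}
The queries and the output $\xo$ are arbitrary Borel functions of the earlier answers and, for a randomized algorithm, of a random seed. Errors are measured relative to the starting point $0$.

Let $S$ be the shift on $\R^n$ given by $(S\xi)_j=\xi_{j+1}$ for $j<n$ and $(S\xi)_n=0$. For $\tau\ge1$ put
\begin{equation}\label{mat}
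D=\Id-S,\qquad \Delta=D+D^T,\qquad W=(\Id+\tau D)^{-1},\qquad G=\Id-W.
\end{equation}
The next lemma says that the tridiagonal matrix $\Delta$ controls $G$, even after some coordinates are switched off.

\begin{lemma}\label{key}
{\rm i)} The eigenvalues of $\Delta$ lie in $[0,4]$, the matrix $W$ is upper triangular with nonnegative entries, and $\|W\|,\|G\|\le1$.

{\rm ii)} Let $\Lambda,\Lambda'$ be diagonal matrices with entries in $\{0,1\}$ and $[-1,1]$ respectively, such that $\Lambda'\Lambda=\Lambda$. Then, for $\Gamma\in\{G,G^T\}$ and $\xi\in\R^n$,
$$
\ip{\Lambda\xi}{(5\Id+\Gamma)\Lambda'\xi}\le5\|\xi\|^2+3\tau^2\ip{\Delta\xi}{\xi}.
$$
\end{lemma}
\begin{proof}
The claim on $\Delta$ follows from $\|S\|\le1$, and
$$
W=\frac1{1+\tau}\sum_{k\ge0}\Big(\frac{\tau}{1+\tau}\Big)^kS^k.
$$
Since $D$ and $D^T$ are monotone, the matrices $W$, $G$ and $G^T$ are firmly nonexpansive \cite{BC}. This proves i), and with $g=\ip{G\xi}{\xi}$ it gives $\|G\xi\|^2\le g$ and $\|G^T\xi\|^2\le g$.

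Using $\|S\|\le1$ again, both $\|D\xi\|^2$ and $\|D^T\xi\|^2$ are at most $\ip{\Delta\xi}{\xi}$. The identity $G=\tau D-\tau^2DWD$ then yields
$$
g=\frac\tau2\ip{\Delta\xi}{\xi}-\tau^2\ip{WD\xi}{D^T\xi}\le\frac32\tau^2\ip{\Delta\xi}{\xi}.
$$
Let $\mu=\|\xi-\Lambda\xi\|$. Then $\|\xi-\Lambda'\xi\|\le2\mu$ and $\ip{\Lambda\xi}{\Lambda'\xi}=\|\xi\|^2-\mu^2$. Expanding both arguments around $\xi$, we get
$$
\ip{\Lambda\xi}{\Gamma\Lambda'\xi}\le g+3\mu\sqrt g+2\mu^2\le2g+5\mu^2.
$$
Hence the left-hand side in ii) is at most $5\|\xi\|^2+2g$.
\end{proof}

\section{Main result}\label{sec3}
We write $F=A+B$ and use the following assumptions.

\medskip
\noindent\textbf{Assumption 1:} $A$ is a symmetric positive semi-definite matrix with $\|A\|\le M$, and $B:\R^d\to\R^d$ is $L$-Lipschitz continuous, where $0<L\le M$.

\medskip
\noindent\textbf{Assumption 2:} $F$ is monotone and has a zero. Its zero of least norm is denoted by $x^*$.

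\medskip
\noindent\textbf{Assumption 3:} $F$ is $\alpha$-strongly monotone, where $0<\alpha\le L$.

\subsection{Upper Bound}
The upper bound combines known ideas: relative errors \cite{SS}, an inner solver without logarithmic overhead as in \cite{KBBGS}, and anchoring \cite{LK,COZ}. We give the short proof in order to show that the lower bound is sharp.

Let $\gamma=1/(4L)$, $\kappa=1+\gamma M$ and $\nu=\lceil\sqrt{5\kappa}\,\rceil$, so that $3\le\nu\le4\sqrt{M/L}$. With $T_\nu$ the Chebyshev polynomial, set
$$
q(t)=\frac{\kappa\,\big(1-T_\nu(1-2t/\kappa)\big)}{2\nu^2t},\qquad p(t)=\frac{1-q(t)}{t}.
$$
Since $T_\nu(1)=1$ and $T_\nu'(1)=\nu^2$, the function $q$ is a polynomial with $q(0)=1$, and $p$ is a polynomial of degree $\nu-2$. Define
$$
Y(x,c)=x-p(\Id+\gamma A)(\gamma Fx-c).
$$
If $p(t)$ is replaced by $1/t$, the first scheme below is exactly (\ref{tseng}).

\begin{theorem}\label{upper}
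Let Assumption 1 hold. Each iteration of the following schemes uses $\nu$ products and two values of $B$.

{\rm i)} Under Assumption 3, the iterates $y_k=Y(x_k,0)$, $x_{k+1}=x_k-\gamma Fy_k$ satisfy
$$
\|x_k-x^*\|\le e^{-\alpha k/(8L)}\|x_0-x^*\|.
$$

{\rm ii)} Under Assumption 2, let $y_0=v_0=0$ and
$$
x_k=\tfrac k{k+1}(y_k-v_k),\qquad y_{k+1}=Y\big(x_k,\tfrac k{k+1}v_k\big),\qquad v_{k+1}=\gamma Fy_{k+1}.
$$
Then $\|Fy_k\|\le8L\|x^*\|/k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
On $[1,\kappa]$ we have $0\le tq(t)\le\kappa/\nu^2\le1/5$, and therefore $p(t)\ge4/(5t)\ge4q(t)$. For $y=Y(x,c)$,
$$
\gamma Fy-c-(x-y)=q(\Id+\gamma A)(\gamma Fx-c)+\gamma(By-Bx).
$$
Each term on the right has norm at most $\|x-y\|/4$. Thus
\begin{equation}\label{rel}
\|\gamma Fy-c-(x-y)\|\le\tfrac12\|x-y\|.
\end{equation}

i) By (\ref{rel}), $\|x_{k+1}-y_k\|\le\frac12\|x_k-y_k\|$. Since $2\gamma\alpha\le3/4$, we obtain, as in \cite{LTPV},
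\begin{align*}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2+\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2-2\gamma\ip{Fy_k}{y_k-x^*}\\
&\le\|x_k-x^*\|^2-2\gamma\alpha\big(\|x_k-y_k\|^2+\|y_k-x^*\|^2\big)\le(1-\gamma\alpha)\|x_k-x^*\|^2.
\end{align*}

ii) Put $w=v_{k+1}-\frac k{k+1}v_k$ and $u=x_k-y_{k+1}$. By (\ref{rel}), $\|w\|^2\le2\ip wu$. For $V_k=\frac{k^2}2\|v_k\|^2+k\ip{v_k}{y_k}$, expansion gives
$$
V_{k+1}-V_k=(k+1)^2\big(\tfrac12\|w\|^2-\ip wu\big)-k(k+1)\ip{v_{k+1}-v_k}{y_{k+1}-y_k}\le0.
$$
Hence $V_k\le0$. As $\ip{v_k}{y_k}\ge\ip{v_k}{x^*}$, it follows that $\|v_k\|\le2\|x^*\|/k$.
\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{lower}
Let $0<\alpha\le L\le M$ with $M\ge40\alpha$, let $N\ge1$ and $K\ge0$ be integers, and set
$$
\varepsilon_N=\frac14\exp\Big(-\frac{90\,\alpha N}{\sqrt{ML}}\Big).
$$

{\rm i)} There is a dimension $d$ with the following property. For every randomized algorithm on $\R^d$ making at most $N$ products and $K$ calls, there is a pair $(A,B)$ satisfying Assumptions 1 and 3 for which, with probability at least $0.99$,
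\begin{equation}\label{fail}
\|\xo-x^*\|>\varepsilon_N\|x^*\|.
\end{equation}

{\rm ii)} If moreover $M\ge L^2/\alpha$, one can fix $d$ and a piecewise affine $B$ in advance, depending only on $\alpha,L,M,N$. The same conclusion then holds, with this $B$, for every randomized algorithm making at most $N$ products and unrestricted use of $B$.

{\rm iii)} For deterministic algorithms, {\rm i)} and {\rm ii)} hold with $d$ bounded by a polynomial in $N$, $K$, $M/\alpha$ and $1/\varepsilon_N$, where $K=0$ in {\rm ii)}.
\end{theorem}

First we construct the instances. Put
$$
\ell=L/15,\qquad\beta=M/5,\qquad\tau=\sqrt{M/L},\qquad\text{so that}\quad3\ell\tau^2=\beta.
$$
Let $s\in(0,1)$ be the solution of
\begin{equation}\label{root}
\frac{\beta s^2}{1-s}+\frac{\ell\tau s}{1+\tau s}=2\alpha,
\end{equation}
and let $r=1-s$. The first term shows that $s^2\le10\alpha/M\le1/4$, and then $2\alpha\le(\beta+\ell\tau)s\le Ms$. If $\tau s\le1$, the second term gives $s\le4\alpha/(\ell\tau)$. If $\tau s>1$, the first term gives $s\le2\alpha\tau/\beta$. In both cases $s\le60\alpha/\sqrt{ML}$. Therefore
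\begin{equation}\label{rs}
r\ge\tfrac12,\qquad s\ge2\alpha/M,\qquad r\ge e^{-3s/2}\ge e^{-90\alpha/\sqrt{ML}}.
\end{equation}
Next we fix the tolerances and the length of the chain:
$$
\omega=\frac{r^N}{20},\qquad\eta=\frac{\alpha\omega}9,\qquad n=\min\{k\ge1:Mr^k\le3\eta\},\qquad\delta=\frac{\eta}{6\ell\sqrt n}.
$$
Note that $\varepsilon_N\le5\omega$, $3\eta\le\alpha/60$ and $r^{n-N-1}\le1/1200$. In particular $n>N+1$. From now on $\Delta,W,G$ are the matrices (\ref{mat}) for these $n$ and $\tau$.

Let $m\ge2$ and $d=nm$. We index the coordinates of $x\in\R^d$ as $x_{j,i}$, where $1\le j\le n$ is the layer and $1\le i\le m$. A \emph{path} is an element $\pi\in\{1,\dots,m\}^n$ with $\pi_1=1$. It defines an isometry $U:\R^n\to\R^d$ by $Ue_j=e_{j,\pi_j}$. Set
\begin{align}
A_\pi&=(2\alpha+4\beta)\Id-\beta U(4\Id-\Delta)U^T,\label{Api}\\
B_\pi x&=5\ell x-\ell U(5\Id+G)\big(U^Tx-\delta(1+\|x\|)\mathbf 1\big)_+-\beta e_{1,1}.\label{Bpi}
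\end{align}
For part ii) we need a perturbation which does not depend on $\pi$. Let
$$
\psi_{j,i}(x)=\Big(x_{j,i}-\max_{k\ne i}(x_{j,k})_+\Big)_+,\qquad\rho_j(x)=\sum_{i=1}^m\psi_{j,i}(x).
$$
In each layer, $\psi_{j,i}(x)$ can be nonzero only at the largest coordinate. Define
\begin{equation}\label{Bhat}
\widehat Bx=5\ell x-\ell\sum_{j,i}\Big(6\psi_{j,i}(x)-\big(W\rho(x)\big)_j\Big)_+e_{j,i}-\beta e_{1,1}.
\end{equation}

\begin{lemma}\label{inst}
Let $\pi$ be a path and let $A$ be a symmetric matrix with $\|A-A_\pi\|\le3\eta$. Suppose that $B=B_\pi$, or that $B=\widehat B$ and $M\ge L^2/\alpha$. Then $(A,B)$ satisfies Assumptions 1 and 3. Moreover $\|x-x^*\|>\varepsilon_N\|x^*\|$ for every $x$ such that
\begin{equation}\label{blind}
\|(\Id-\Pi_{N+1})U^Tx\|\le\omega\|x\|.
\end{equation}
\end{lemma}
\begin{proof}
The eigenvalues of $A_\pi$ lie in $[2\alpha,2\alpha+4\beta]$, so those of $A$ lie in $[\alpha,M]$. For $h\in\R^d$ write $\xi=U^Th$, $h_1=U\xi$ and $h_2=h-h_1$. Then
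\begin{equation}\label{Aform}
\ip{Ah}{h}\ge(2\alpha-3\eta)\|h\|^2+\beta\ip{\Delta\xi}{\xi}+4\beta\|h_2\|^2.
\end{equation}

\emph{Step 1: the operator $B_\pi$.} Its Lipschitz constant is at most $5\ell+6\ell(1+\delta\sqrt n)=11\ell+\eta\le L$. For almost every $x$ there is a diagonal matrix $\Lambda$ with entries in $\{0,1\}$ such that
$$
\ip{B_\pi'(x)h}{h}=5\ell\|h\|^2-\ell\Big\langle\xi,(5\Id+G)\Lambda\Big(\xi-\delta\frac{\ip xh}{\|x\|}\mathbf 1\Big)\Big\rangle.
$$
By Lemma \ref{key} with $\Gamma=G^T$ and $\Lambda'=\Id$, this is at least $-\beta\ip{\Delta\xi}{\xi}-\eta\|h\|^2$. Adding (\ref{Aform}), we see that $A+B_\pi$ is $\alpha$-strongly monotone.

\emph{Step 2: the operator $\widehat B$.} It is continuous and piecewise affine, hence Lipschitz continuous. Take $x$ with distinct nonzero coordinates. Let $i_j$ and $k_j$ be the indices of the largest and second largest coordinate in layer $j$, and let $I'=\{j:x_{j,i_j}>0\}$. Near $x$, the map $\rho$ equals the linear map $E_2$ given by
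$$
(E_2h)_j=\begin{cases}
h_{j,i_j}-h_{j,k_j}&\text{if }x_{j,k_j}>0,\\
h_{j,i_j}&\text{if }x_{j,i_j}>0>x_{j,k_j},\\
0&\text{if }j\notin I'.
\end{cases}
$$
Since $W\rho\ge0$, only the terms $(j,i_j)$ with $j\in I'$ can be nonzero in the sum (\ref{Bhat}) near $x$. Their coefficients are the positive parts of $((5\Id+G)\rho)_j$. These linear functions are not identically zero, because $5+G_{jj}>0$. After discarding a null set, we may assume that none of them vanishes at $x$.

Let $I\subset I'$ be the set of layers where they are positive. Put $(E_1h)_j=h_{j,i_j}$ for $j\in I$ and $(E_1h)_j=0$ otherwise. Then
$$
\widehat B'(x)=5\ell\,\Id-\ell R,\qquad R=E_1^T(5\Id+G)E_2,\qquad\|R\|\le6\sqrt2<9.
$$
Thus the Lipschitz constant of $\widehat B$ is at most $14\ell\le L$.

The matrices $\Lambda=E_1U$ and $\Lambda'=E_2U$ are diagonal, with entries in $\{0,1\}$ and $\{-1,0,1\}$. If $\Lambda_{jj}=1$, then $j\in I$ and $\pi_j=i_j$, so $\Lambda'_{jj}=1$. Hence Lemma \ref{key} applies, whatever the path is, and gives
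$$
\ell\ip{Rh_1}{h_1}=\ell\ip{\Lambda\xi}{(5\Id+G)\Lambda'\xi}\le5\ell\|\xi\|^2+\beta\ip{\Delta\xi}{\xi}.
$$
The remaining part of $\ell\ip{Rh}{h}$ satisfies
$$
\ell\ip{Rh}{h_2}+\ell\ip{Rh_2}{h_1}\le18\ell\|h\|\|h_2\|\le\frac\alpha2\|h\|^2+\frac{162\ell^2}{\alpha}\|h_2\|^2,
$$
and $162\ell^2/\alpha=0.72L^2/\alpha\le4\beta$. Together with (\ref{Aform}), this shows that
$$
\ip{(A+\widehat B'(x))h}{h}\ge(\tfrac32\alpha-3\eta)\|h\|^2\ge\alpha\|h\|^2.
$$

\emph{Step 3: the solution.} Let $z=(r,r^2,\dots,r^n)$, so that $\|z\|\ge r\ge1/2$. We have $Dz=sz+r^{n+1}e_n$, and
$$
\Delta z=-\frac{s^2}rz+e_1+r^{n+1}e_n,\qquad Gz=\frac{\tau s\,z+\tau r^{n+1}We_n}{1+\tau s}\ge0.
$$
Since $\rho(Uz)=z$, it follows that $\widehat B(Uz)=-\ell UGz-\beta Ue_1$. By (\ref{root}),
$$
\|A_\pi Uz+\widehat B(Uz)\|=r^{n+1}\Big\|\beta e_n-\frac{\ell\tau}{1+\tau s}We_n\Big\|\le Mr^{n+1}\le3\eta\|z\|.
$$
Furthermore, $\|B_\pi(Uz)-\widehat B(Uz)\|\le6\ell\delta\sqrt n(1+\|z\|)\le3\eta\|z\|$. For both choices of $B$ we get $\|F(Uz)\|\le9\eta\|z\|$, and (\ref{eb}) yields
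\begin{equation}\label{near}
\|x^*-Uz\|\le\omega\|z\|.
\end{equation}

Suppose that $x$ satisfies (\ref{blind}) and $\|x-x^*\|\le\varepsilon_N\|x^*\|$. From (\ref{near}) and $\omega\le1/20$ we obtain $\|x-Uz\|\le6.25\,\omega\|z\|$ and $\|x\|\le1.5\|z\|$. Therefore
$$
\|(\Id-\Pi_{N+1})z\|\le\|x-Uz\|+\omega\|x\|<8\omega\|z\|.
$$
On the other hand, summing the geometric series gives
$$
\|(\Id-\Pi_{N+1})z\|\ge r^{N+1}\big(1-r^{2(n-N-1)}\big)^{1/2}\|z\|\ge0.4\,r^N\|z\|=8\omega\|z\|,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use $B_\pi$ for i) and $\widehat B$ for ii). In the second case we take $K=0$. Indeed, $\widehat B$ is fixed once $m$ is fixed, so any use of it is part of the algorithm. By Lemma \ref{inst}, it is enough to force the output to satisfy (\ref{blind}).

By adding dummy queries, we may assume that the algorithm runs in $N+1$ stages. Stage $t$ consists of $K$ calls followed by a product $Av_t$ if $t\le N$, or by the output if $t=N+1$. By linearity and Gram--Schmidt orthogonalization, we may assume that $v_1,\dots,v_N$ are orthonormal. Let $P_t$ be the projection onto $\{v_i:i<t,\ i\le N\}^\perp$.

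Let $B_t$ be obtained from (\ref{Bpi}) by inserting $\Pi_t$ immediately after $5\Id+G$. It is $L$-Lipschitz continuous, and it depends only on $\pi_1,\dots,\pi_t$ because $G$ is upper triangular. Consider a call $(x,\lambda)$ and put $y=J_{\lambda B_t}x$. If
\begin{equation}\label{dead}
|y_{j,\pi_j}|\le\delta\|y\|\quad\text{for all }j>t,
\end{equation}
then $B_\pi=B_t$ near $y$. Since $\Id+\lambda B_\pi$ is injective, the two operators then give the same answer to this call.

\medskip
\emph{Deterministic algorithms.} Let $K'=(N+1)(K+1)$, and let $m$ be the least integer such that
$$
\theta:=\sqrt{nK'/m}\le\min\{\eta/(4\beta),\delta,\omega\}.
$$
By (\ref{rs}), $n\le N+1+(M/\alpha)\ln(60M/\alpha)$ and $1/\omega\le5/\varepsilon_N$. So $d=nm$ has the size stated in iii).

We build the path during the run and answer the calls of stage $t$ with $B_t$. For $t\le N$, the index $\pi_{t+1}$ is chosen when $v_t$ is submitted. The indices $\pi_j$ with $j>N+1$ are chosen after the output. Each time, we take an index $i$ minimizing $\sum_yy_{j,i}^2/\|y\|^2$. Here $y$ runs over the nonzero vectors met so far, namely the $v_t$, the points $y$ of the calls, and the output. There are at most $K'$ of them, so the minimum is at most $K'/m$. Hence (\ref{dead}) holds for every call, and (\ref{blind}) holds for $\xo$.

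Let $\widetilde U$ have the columns $P_je_{j,\pi_j}$, and let $A$ be given by (\ref{Api}) with $\widetilde U$ in place of $U$. The vector $v_t$ is orthogonal to the columns with $j>t$, and $\Delta$ is tridiagonal. Thus $Av_t$ depends only on the first $t+1$ columns, which are available when the answer is due. Finally $\|\widetilde U-U\|\le\theta$, so
$$
\|A-A_\pi\|\le4\beta\theta(2+\theta)\le3\eta.
$$
This proves iii).

\medskip
\emph{Randomized algorithms.} We let $m\to\infty$ with all other parameters fixed. Draw $\pi_2,\dots,\pi_n$ independently and uniformly, and set
$$
A=A_\pi+\eta Z,\qquad Z=(X+X^T)/\sqrt{2d},
$$
where $X$ is an independent $d\times d$ matrix of independent standard normal entries. One has $\|X\|\le2\sqrt d+u$ with probability at least $1-2e^{-u^2/2}$ \cite[Corollary 5.35]{Ver}. Hence $\|Z\|\le3$ with probability tending to $1$.

For each $m$ fix an arbitrary deterministic algorithm. We shall show that its output satisfies (\ref{blind}) with probability tending to $1$.

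A \emph{record} consists of $\pi$ and the answers given so far. For the $t$-th product we record only $P_tAv_t$, since by symmetry the rest is determined by the earlier products. Let $\PP$ be the law of the record. Given the preceding record, $P_tAv_t$ is Gaussian with
\begin{equation}\label{gauss}
\text{mean }P_tA_\pi v_t\quad\text{and covariance }\frac{\eta^2}d(P_t+v_tv_t^T).
\end{equation}
This observation from \cite{SER} follows by induction on $t$. Given the record, the compression of $Z$ to the range of $P_t$ has centered Gaussian entries, independent up to symmetry, with variance $1/d$ off the diagonal and $2/d$ on it. This law is the same in every orthonormal basis. If $v_t$ is the first basis vector, the product reveals the first column, and the remaining block is independent of it. The answers to calls are functions of the record and reveal nothing about $Z$.

We define a second law $\QQ$ of the record, with the same law of $\pi$, by making two changes in each stage $t$. The calls are answered with $B_t$, and $A_\pi$ is replaced in (\ref{gauss}) by
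$$
A_t=(2\alpha+4\beta)\Id-\beta U(4\Id-\Delta)\Pi_tU^T,
$$
which depends only on $\pi_1,\dots,\pi_{t+1}$. Let $y$ be the point of a call in stage $t$, or the vector $v_t$, or the output if $t=N+1$. Under $\QQ$, it is independent of $(\pi_j)_{j>t}$. Hence
\begin{equation}\label{small}
\EE_\QQ\big[\|(\Id-\Pi_t)U^Ty\|^2\,\big|\,y\big]\le\|y\|^2/m.
\end{equation}

We claim that for every $k$, and all events $\mathcal E_m$ determined by the record after $k$ queries,
\begin{equation}\label{contig}
\QQ(\mathcal E_m)\to0\quad\Longrightarrow\quad\PP(\mathcal E_m)\to0.
\end{equation}
This is clear for $k=0$. Assume it for $k-1$, and let $\QQ(\mathcal E_m)\to0$. Given the record after $k-1$ queries, let $a_m$ and $b_m$ be the probabilities of $\mathcal E_m$ when the $k$-th answer follows the rule of $\PP$ and of $\QQ$ respectively. Then $b_m\to0$ in $\QQ$-probability.

If the $k$-th query is a call, then $a_m=b_m$ whenever (\ref{dead}) holds. By (\ref{small}) and Markov's inequality, (\ref{dead}) fails with $\QQ$-probability at most $1/(m\delta^2)$.

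If it is the $t$-th product, the two Gaussian laws have the same covariance, which is at least $\eta^2/d$ on the range of $P_t$. Their means lie in this range and differ by at most $4\beta\|(\Id-\Pi_t)U^Tv_t\|$. So the second moment of their likelihood ratio is at most $e^{\sigma_m}$, where
$$
\sigma_m=16\beta^2\eta^{-2}d\,\|(\Id-\Pi_t)U^Tv_t\|^2.
$$
By the Cauchy--Schwarz inequality, $a_m\le e^{\sigma_m/2}\sqrt{b_m}$. By (\ref{small}), $\EE_\QQ\sigma_m\le16\beta^2n/\eta^2$, a bound independent of $m$.

In both cases $a_m\to0$ in $\QQ$-probability. Applying the induction hypothesis to the events $\{a_m>c\}$ with $c>0$, we get $a_m\to0$ in $\PP$-probability. Thus $\PP(\mathcal E_m)=\EE_\PP a_m\to0$, which proves (\ref{contig}).

By (\ref{small}), the output violates (\ref{blind}) with $\QQ$-probability at most $1/(m\omega^2)$. The number of queries does not depend on $m$, so (\ref{contig}) shows that the $\PP$-probability also tends to $0$. The sequence of algorithms was arbitrary. Hence the convergence is uniform over deterministic algorithms and, by averaging over the seed, over randomized ones.

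We can therefore fix $m$ so that, conditionally on $\|Z\|\le3$, the output of every algorithm satisfies (\ref{blind}) with probability greater than $0.99$. For each algorithm, some realization of $(\pi,Z)$ with $\|Z\|\le3$ then has this property. Lemma \ref{inst} gives i) and ii).
\end{proof}

\begin{corollary}\label{cor}
Consider randomized algorithms which work in every dimension, whose numbers of products and calls are bounded independently of the dimension, and which succeed on each instance with probability at least $1/2$.

{\rm i)} Under Assumptions 1 and 3, let $M\ge40\alpha$ and $0<\varepsilon\le1/16$. The least number $N$ of products which guarantees $\|\xo-x^*\|\le\varepsilon\|x^*\|$ satisfies
$$
\frac{\sqrt{ML}}{180\,\alpha}\ln\frac1\varepsilon\le N\le\frac{36\sqrt{ML}}{\alpha}\ln\frac1\varepsilon.
$$
If $M\ge L^2/\alpha$, this remains true when $B$ is given to the algorithm.

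{\rm ii)} Under Assumptions 1 and 2, let $N\ge4\sqrt{M/L}$. The best constant $c_N$ for which $N$ products guarantee $\|F\xo\|\le c_N\|x^*\|$ satisfies
$$
\frac{\sqrt{ML}}{1000\,N}\le c_N\le\frac{64\sqrt{ML}}N.
$$
\end{corollary}
\begin{proof}
For the upper bounds, run $\lceil(8L/\alpha)\ln(1/\varepsilon)\rceil$ iterations of the first scheme of Theorem \ref{upper} from $x_0=0$, or $\lfloor N/\nu\rfloor$ iterations of the second. In i), Theorem \ref{lower} forces $\varepsilon_N<\varepsilon$, and $\ln\frac1{4\varepsilon}\ge\frac12\ln\frac1\varepsilon$. In ii), apply Theorem \ref{lower} with $\alpha=\sqrt{ML}/(90N)$, which satisfies $\alpha\le L$ and $40\alpha\le M$. Then (\ref{eb}) and (\ref{fail}) give $c_N\ge\alpha/(4e)$.
\end{proof}

\begin{remark}
i) If $L>\sqrt{M\alpha}$, Theorem \ref{lower} ii) can be applied with $\sqrt{M\alpha}$ in place of $L$. A known $B$ then still forces $\Omega((M/\alpha)^{3/4}\ln(1/\varepsilon))$ products. In this range the bound for a known $B$ does not match Theorem \ref{upper}.

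ii) Some growth of the dimension is necessary, since $d$ products determine $A$. For randomized algorithms our proof is a limit argument, and it gives no practical bound on $d$.
\end{remark}

\section{Examples}\label{sec4}
The first three examples show that the lower bound needs a perturbation which is at once non-monotone, not a gradient, and nonlinear. Assumptions 1 and 3 are in force in these three.

\begin{example}\label{exmon}
Let $B$ be monotone, and let $C$ be the ball about $0$ of radius $\|B0\|/\alpha$, which contains $x^*$. Started at $x_0\in C$, the method of \cite[proof of Corollary 2.4]{LO} uses $N$ products to find $\bar x\in C$ such that
$$
\ip{Fx}{\bar x-x}\le3M\|x_0-x\|^2/N^2\quad\forall\,x\in C.
$$
At $x=(\bar x+x^*)/2$, the left-hand side is at least $\alpha\|\bar x-x^*\|^2/4$. It follows that $N\ge9\sqrt{M/\alpha}$ products halve the distance to $x^*$.
\end{example}

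\begin{example}
Let $B$ be the gradient of a function which need not be convex. Then (\ref{main}) is a strongly convex minimization problem, and $O(\sqrt{M/\alpha}\,\ln(1/\varepsilon))$ products suffice by \cite[Theorem 3]{KBBGS}.
\end{example}

\begin{example}
Let $Bx=Ex+b$. A single call returns $E$ and $b$. The symmetric matrix $A+\frac12(E+E^T)$ has its eigenvalues in $[\alpha,2M]$, and the remainder $x\mapsto\frac12(E-E^T)x+b$ is monotone. So Example \ref{exmon} applies, even if $B$ is non-monotone.
\end{example}

\begin{table}[ht]
\centering
\caption{Products needed in Corollary \ref{cor} i), without the factor $\ln(1/\varepsilon)$}
\begin{tabular}{lc}
\toprule
Perturbation $B$&Products with $A$\\
\midrule
monotone, or a gradient, or affine&$O(\sqrt{M/\alpha})$\\
general, accessed by calls&$\Theta(\sqrt{ML}/\alpha)$\\
general and known, $L\le\sqrt{M\alpha}$&$\Theta(\sqrt{ML}/\alpha)$\\
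general and known, $L>\sqrt{M\alpha}$&$\Omega((M/\alpha)^{3/4})$ and $O(\sqrt{ML}/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
In \cite[Example 3]{LTPV} one has $M=10^{10}$ and $L=0.2$. The matrix there is diagonal, so its resolvent is cheap and the full reduction from $M$ to $L$ is achieved. Now consider all problems with the same two constants and a monotone sum, in arbitrary dimension, with the matrix accessed by products. By Corollary \ref{cor} ii), the optimal residual is governed, up to absolute factors, by $\sqrt{ML}\approx4.5\times10^4$.
\end{example}

\section{Conclusions}\label{sec5}
For a large symmetric matrix accessed by products, a non-monotone splitting reduces the effective Lipschitz constant from $M$ to $\sqrt{ML}$. Tseng's algorithm with a Chebyshev approximation of the resolvent achieves this, and no dimension-free method does better in the ranges of Corollary \ref{cor}. When $M\ge L^2/\alpha$, the barrier persists for a completely known perturbation. It remains open whether knowing $B$ helps when $M<L^2/\alpha$.

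\end{document}
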